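# Efficient Pseudo-Likelihood with $p\ge2$ Parameters Has the Best Worst-Case Rate for Exactly $p+1$ Linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-step Efficient Pseudo-Likelihood ($k$-EPL) estimator of Dearing and Blevins linearizes the equilibrium conditions of a discrete game $k$ times and comes within $O_p(N^{-(k+1)/2})$ of the maximum likelihood estimator. We ask whether $k$ linearizations can be used better. We consider smooth, regular models with $p\ge2$ structural parameters that enter the constraint affinely, and all procedures that access the constraint only through its values and Jacobians. For $k\le p+1$, no procedure, however adaptive or randomized, guarantees a better rate. For every $k\ge p+2$, a modification of EPL does. At $k=p+2$ the best guaranteed rate improves on EPL by exactly $N^{-1/4}$. This gain requires a deliberate loss of accuracy along the way: a procedure whose second linearization point is as accurate as the 1-EPL estimate cannot guarantee any gain. The lower bounds hold for almost every game in a family of one-state logit games with unique equilibria.

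**Keywords:** dynamic discrete games, pseudo maximum likelihood, higher-order equivalence, oracle lower bounds.

**JEL Classification:** C13, C57, C63, C73.

## 1 Introduction

The maximum likelihood estimator (MLE) of a discrete game with incomplete information solves

$$
\hat\gamma=(\hat\theta,\hat Y)=\arg\max_{\theta,Y}\ Q_N(\theta,Y)\quad\text{s.t.}\quad G(\theta,Y)=0 .
$$

Here $Q_N$ is the average log-likelihood of $N$ markets, $\theta\in\mathbb R^p$ is the structural parameter, and $Y$ collects value functions or choice probabilities. The likelihood is usually cheap to evaluate. The equilibrium constraint $G$ is expensive, because it sums over states and rivals' action profiles.

Sequential estimators economize on the constraint. Nested pseudo-likelihood (Aguirregabiria and Mira, 2002, 2007) replaces it with one policy update per iteration. In single-agent models, each update brings the estimate closer to the MLE by a factor $N^{-1/2}$ (Kasahara and Shimotsu, 2008). In games, the iterations can fail (Pesendorfer and Schmidt-Dengler, 2010). Dearing and Blevins (2025) restore the single-agent behavior by linearizing the joint equilibrium conditions. From a $\sqrt N$-consistent start, their $k$-EPL estimator satisfies

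$$
\hat\gamma_k-\hat\gamma=O_p\big(N^{-(k+1)/2}\big). \tag{1}
$$

Fukasawa (2026) extends this type of analysis to a general class of algorithms with the zero Jacobian property.

These are upper bounds for particular recursions, each of which discards all but its latest linearization. Could a researcher do better by keeping every linearization and choosing the linearization points freely? We show that the answer depends on $p$. For $p\ge2$, the table gives the best distance to the MLE that can be guaranteed over the regular models of Assumption 1 below.

| Linearizations | $k$-EPL | Best procedure |
|---|---|---|
| $1\le k\le p+1$ | $N^{-(k+1)/2}$ | exactly $N^{-(k+1)/2}$ |
| $k=p+2$ | $N^{-(k+1)/2}$ | exactly $N^{-(k+1)/2-1/4}$ |
| $k\ge p+3$ | $N^{-(k+1)/2}$ | at most $N^{-k+p/2+1/4}$ |

With six parameters, as in the wholesale club application of Dearing and Blevins, the guarantee (1) is therefore unimprovable for seven iterations and improvable from the eighth.

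The quarter power arises because sequential estimators linearize at points that violate the constraint. Jacobians computed at such points are poor guides to curvature along the constraint. The optimal procedure remedies this by moving its second point a distance $N^{-3/4}$ from the MLE, although it already knows the MLE to within $N^{-1}$.

Several ingredients have precedents. Robinson (1988) and Andrews (2002) derive higher-order rates for $k$-step Newton and Gauss–Newton estimators. Learning curvature from earlier iterates is the idea behind secant and tensor methods (Wolfe, 1959; Dennis, Gay, and Welsch, 1981; Schnabel and Frank, 1984). The contamination of secant information by steps transverse to a constraint is familiar in nonlinear programming (Nocedal and Overton, 1985). Our lower bounds use the classical device of perturbations that leave past evaluations unchanged (Brent, Winograd, and Wolfe, 1973; Nemirovski and Yudin, 1983). Braverman et al. (2020), Dereziński, Epperly, and Meyer (2026), and Shamir (2026) prove lower bounds against randomized algorithms for linear systems. Those results do not involve an unknown constraint surface or a sample that carries information about it. To our knowledge, the threshold $p+1$, the exponent at $p+2$, and the need for displacement are new.

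Section 2 describes the models and procedures. Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Discrete Games and Linearization Procedures

Write $\epsilon=N^{-1/2}$ and $\gamma=(\theta,Y)$. The true value $\gamma^*$ is interior and satisfies $G(\gamma^*)=0$. A model consists of $Q_N$, $G$, the law of the data, and an initial estimator $\hat\gamma_0$. Both $p$ and $k$ are fixed as $N\to\infty$.

**Assumption 1.** (Regularity)

(a) $G$ is affine in $\theta$ and three times continuously differentiable near $\gamma^*$, and $\nabla_YG(\gamma^*)$ is nonsingular.

(b) $Q_N$ is twice continuously differentiable near $\gamma^*$, and $\nabla Q_N(\gamma^*)=O_p(\epsilon)$. Its Hessian converges in probability, uniformly near $\gamma^*$, to a continuous limit whose value at $\gamma^*$ is negative definite on the kernel of $\nabla G(\gamma^*)$.

(c) $\hat\gamma-\gamma^*$ and $\hat\gamma_0-\gamma^*$ are $O_p(\epsilon)$.

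In a dynamic game we follow Dearing and Blevins and take $Y$ to be the vector $v$ of choice-specific values. The component of $G$ for player $i$, state $x$, and action $a$ is

$$
v^i(x,a)-\mathrm E\big[\bar u^i(x,a,a^{-i};\theta)+\beta S(v^i(x'))\,\big|\,x,a\big].
$$

Here $S$ is the social surplus function, and rivals use the choice probabilities implied by $v$. The constraint is affine in $\theta$ when flow payoffs are.

An EPL iteration at $\gamma_j=(\theta_j,Y_j)$ maximizes $Q_N(\theta,\Upsilon(\theta,\gamma_j))$, where

$$
\Upsilon(\theta,\gamma_j)=Y_j-\nabla_YG(\gamma_j)^{-1}G(\theta,Y_j).
$$

It then updates $Y$ with the same map. We take such maximizations over $|\theta-\hat\theta_0|\le N^{-1/4}$. For EPL in logit games this restriction is asymptotically immaterial, since the objective is concave.

**Definition 1.** A *linearization* at $Y$ returns the functions $G(\cdot,Y)$ and $\nabla_YG(\cdot,Y)$. A *$k$-step procedure* observes the sample, $N$, $Q_N$, $\hat\gamma_0$, and an independent random seed. It requests linearizations at $Y_0,\dots,Y_{k-1}$ and reports $\tilde\theta$. Each request and the report may be any Borel function of everything observed earlier.

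Memory and arithmetic are free, and the procedure need not start at $\hat Y_0$. Every evaluation of $G$ at a new $Y$ counts as a linearization. Second derivatives of $G$ and direct inspection of its primitives are excluded.

Our lower bounds use the following games.

**Example 1.** (Chains and Anchor Stores) There is one state, any discount factor $\beta\in[0,1)$, and i.i.d. type 1 extreme value shocks. Each of $m=2p+5$ chains either stays out, earning zero, or chooses one of $p+2$ sites. Site $a\le p$ pays $\theta_a$. For $r=1,2$, site $p+r$ pays one if anchor store $r$ enters and zero otherwise. Each anchor earns zero by staying out, and its entry payoff is an arbitrary function of the chains' actions.

Let $P^i\in\mathbb R^{p+2}$ hold chain $i$'s site probabilities. The anchors' expected entry payoffs form a map $g_b(P^1,\dots,P^m)\in\mathbb R^2$ that is affine in each $P^i$, and every such map arises from a payoff table. We index the game by the vector $b$ of monomial coefficients of $g_b$. This vector is part of the specification of $G$ and is not estimated. It ranges over a cube $\mathcal C=[-c_0,c_0]^{\dim b}$, where $c_0>0$ is sufficiently small. The parameter space is a closed ball around $\theta^*=0$, and $\hat\gamma_0$ inverts the observed action frequencies.

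Every game in this family has a unique equilibrium and satisfies Assumption 1 (Appendix A.1.1).

## 3 Rates of Approximation to the MLE

### 3.1 Lower Bounds

**Theorem 1.** (Limits on Improvement) *Let $p\ge2$, and fix any $k$-step procedure. For Lebesgue-almost every $b\in\mathcal C$, the following hold in the game of Example 1.*

1. *If $1\le k\le p+1$, then $\tilde\theta-\hat\theta$ is not $o_p(N^{-(k+1)/2})$.*
2. *If $k=p+2$, then $\tilde\theta-\hat\theta$ is not $o_p(N^{-(k+1)/2-1/4})$.*
3. *If $k=p+2$ and the procedure satisfies $Y_1-\hat Y=O_p(N^{-1})$ throughout the family, then $\tilde\theta-\hat\theta$ is not $o_p(N^{-(k+1)/2})$.*

The game is held fixed as $N$ grows, so the theorem addresses the same pointwise statement as (1). The exceptional null set may depend on the procedure. The procedure may be tailored to the family and may even know $\theta^*$.

To see the idea, note that the equilibria form a $p$-dimensional surface in $\mathbb R^{p+2}$. Suppose two affine functions vanish at all the points used so far. Adding their product to an anchor's payoff changes none of the linearizations, but it moves the MLE. The movement is roughly the Lagrange multiplier, of order $\epsilon$, times the distance from the MLE to the affine hull of those points. Each step can therefore reduce that distance by only a factor $\epsilon$.

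At $k=p+2$ the affine hull is a hyperplane, and a procedure can gain by making it nearly tangent to the equilibrium surface. Suppose the line through the first two points passes at distance $\delta\le\epsilon$ from the MLE. We show that the final error is at least of order

$$
\epsilon^{p+2}\big(\epsilon^3/\delta+\delta\big). \tag{2}
$$

EPL has $\delta$ of order $\epsilon^2$, whereas (2) is smallest at $\delta=\epsilon^{3/2}=N^{-3/4}$.

### 3.2 A Procedure That Attains the Bound

Set $r_j=j+\tfrac12$ for $1\le j\le p+1$, and $r_j=2j-p-\tfrac12$ for $j\ge p+2$. Norms of arrays are Euclidean.

**Algorithm 1.** (Displaced EPL) Start from $\gamma_0=\hat\gamma_0$. For $j=0,1,\dots$:

- **Step 1.** Linearize at $Y_j$. If $j\le p$, set $T_j=0$. Otherwise let $T_j$ be the symmetric bilinear map minimizing
$$
\|T\|^2+\sum_{i=j-p}^{j-1}\frac{\|T[\gamma_i-\gamma_j,\cdot]-\nabla G(\gamma_i)+\nabla G(\gamma_j)\|^2}{|\gamma_i-\gamma_j|^4}.
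$$
- **Step 2.** With $D_j(\theta)=(\theta,\Upsilon(\theta,\gamma_j))-\gamma_j$, define
$$
\Upsilon_j(\theta)=\Upsilon(\theta,\gamma_j)-\tfrac12\nabla_YG(\gamma_j)^{-1}T_j[D_j(\theta),D_j(\theta)].
$$
Let $\tilde\theta_{j+1}$ maximize $Q_N(\theta,\Upsilon_j(\theta))$. The current estimate is $\tilde\gamma_{j+1}=(\tilde\theta_{j+1},\Upsilon_j(\tilde\theta_{j+1}))$.
- **Step 3.** Draw an independent $\zeta_{j+1}\sim\mathrm N(0,I_p)$. The next linearization point is
$$
\theta_{j+1}=\tilde\theta_{j+1}+\epsilon^{r_{j+1}}\zeta_{j+1},\qquad Y_{j+1}=\Upsilon_j(\theta_{j+1}).
$$

**Theorem 2.** (Improvement from $p+2$ Steps On) *Under Assumption 1, for every $k\ge p+2$, the estimate $\tilde\gamma_k$ uses $k$ linearizations and satisfies*

$$
\tilde\gamma_k-\hat\gamma=O_p\big(N^{-k+p/2+1/4}\big).
$$

At $k=p+2$ this matches Result 2 of Theorem 1. The displacement makes the differences between linearization points, from $\gamma_1$ on, tangent to the constraint up to an angle $N^{-1/4}$. Because $T_j$ is symmetric, that angle enters the curvature error only through its square.

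Finally, the improvement over EPL does not come from slack in the bound (1).

**Proposition 1.** (The EPL Rate Is Exact) *For every $p$ there is a logit game satisfying Assumption 1 in which, for every $k\ge1$, the $k$-EPL estimate started from action frequencies is such that $N^{(k+1)/2}|\hat\theta_k-\hat\theta|$ converges in distribution to an almost surely positive limit.*

Together with (1), these three results establish the table in the introduction.

## 4 Conclusion

For regular models with $p\ge2$ parameters, EPL attains the best guaranteed rate through $p+1$ linearizations, although it uses no memory. One more linearization permits a gain of exactly $N^{-1/4}$, which is available only if an earlier point is placed less accurately than it could be.

The analysis has two limitations. It counts linearizations, so it is not a lower bound on running time for methods that use second derivatives or other structure. It also leaves open the optimal exponent for $k\ge p+3$, where we do not claim that Algorithm 1 is optimal.

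## Appendix A: Proofs

### A.1 Proof of Theorem 1

Draw $b$ uniformly from $\mathcal C$, and then draw the sample and the seed. Probabilities refer to this joint law. Write $X\preceq X'$ if $X\le C_NX'$ with probability tending to one, for some $C_N=O_p(1)$. When a bound is asserted for all vectors $w$, the same $C_N$ serves for all of them. The letter $C$ denotes constants independent of $N$.

Let $\Delta=|\tilde\theta-\hat\theta|$. If $\epsilon^r\preceq\Delta$, then Fatou's lemma shows that the set of $b$ at which $\Delta=o_p(\epsilon^r)$ is null. It therefore suffices to prove bounds of this form.

#### A.1.1 The game and its MLE

With one state, continuation values do not affect choices. In equilibrium every chain uses $P=\Lambda(\theta,y)$, where $\Lambda$ is the multinomial logit map and $y\in\mathbb R^2$ holds the anchors' entry probabilities. Denote the inverse of $\Lambda$ by $(\theta(P),y(P))$, and write $g_b(P)=g_b(P,\dots,P)$. The remaining equilibrium condition is

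$$
F(P):=\operatorname{logit}y(P)-g_b(P)=0\in\mathbb R^2 .
$$

For $b\in2\mathcal C$ and small $c_0$, the corresponding fixed point map for $y$ is a contraction with modulus at most $1/2$. The equilibrium is thus unique. Its value $P^*(b)$ at $\theta^*$ satisfies

$$
|P^*(b+h)-P^*(b)|\le C|g_h(P^*(b))|\qquad(b,\ b+h\in2\mathcal C). \tag{3}
$$

At $b=0$ the matrix $\nabla_vG$ is block triangular. Each diagonal block is $I$ minus $\beta$ times a stochastic matrix, so $\nabla_vG$ is nonsingular for small $b$. Choice probabilities determine $\theta$ and the differences in $v$, and the equation $v^i(0)=\beta S(v^i)$ determines the levels. Frequency inversion therefore gives a $\sqrt N$-consistent $\hat\gamma_0$ that does not use $b$. The rest of Assumption 1 holds because this is a smooth, identified multinomial model with positive definite information.

Let $Q_N(P)$ be the average log-likelihood when the chains use $P$ and the anchors use $y(P)$. It is linear in the vector $f$ of action frequencies and does not involve $b$. The MLE $\hat P$ and its multiplier $\lambda\in\mathbb R^2$ solve

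$$
\nabla Q_N(\hat P)=B^\top\lambda,\qquad F(\hat P)=0,\qquad B:=\nabla F(\hat P). \tag{4}
$$

By the analytic implicit function theorem, $(\hat P,\lambda)$ is analytic in $(b,f)$ near $b=0$ and the corresponding population frequencies. Fix a compact box in this neighborhood. Take $c_0$ small enough that its interior contains $(b,\mathrm E_bf)$ for all $b\in2\mathcal C$. With probability tending to one, $(b,f)$ is in the box and this local solution is the MLE. Also $|\hat P-P^*|+|\lambda|\preceq\epsilon$.

Define, at $\hat P$,

$$
H=-\nabla^2Q_N+\sum_r\lambda_r\nabla^2F_r,\qquad
L=H^{-1}B^\top(BH^{-1}B^\top)^{-1},\qquad
K=V(V^\top HV)^{-1}V^\top ,
$$

where the columns of $V$ are an orthonormal basis of $\ker B$. Let $\Pi=VV^\top$ and $\pi(w)=|\Pi w|$. On a small box, $H$ is uniformly positive definite, $B$ has uniformly full rank, and $\nabla\theta(\hat P)$ is uniformly injective on $\ker B$. Hence

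$$
BL=I,\qquad w^\top Kw\asymp\pi(w)^2,\qquad |\nabla\theta(\hat P)Kw|\asymp\pi(w).
$$

A dot denotes the derivative with respect to $b$ in a direction $h$, with the sample fixed. Suppose $g_h(\hat P)=\alpha c$ and $\nabla g_h(\hat P)=cw^\top$, where $\alpha\in\mathbb R$ and $c\in\mathbb R^2$. Differentiating (4) gives $H\dot P+B^\top\dot\lambda=(c\cdot\lambda)w$ and $B\dot P=\alpha c$. Therefore

$$
\dot P=(c\cdot\lambda)Kw+\alpha Lc,\qquad \dot B=-cw^\top+O(|\dot P|). \tag{5}
$$

#### A.1.2 An anti-concentration lemma

The linearization at $Y_j$ depends on $b$ only through the value and gradient of $g_b$ at the implied probabilities $(P_j^1,\dots,P_j^m)$. Let $\mathcal H_j$ be the space of $h$ for which $g_h$ and its gradient vanish at the first $j$ such points. Replacing $b$ by $b+h$ with $h\in\mathcal H_j$ leaves the first $j$ answers unchanged.

We use the class of globally subanalytic functions. It contains semialgebraic functions and analytic functions restricted to compact boxes, and it is closed under composition. We need the following published facts about any such real function $\psi(a,t)$.

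*Preparation and monotonicity.* For each $a$, the interval $[0,1]$ splits into points and open intervals whose number is bounded independently of $a$. On each open interval, $\psi(a,\cdot)$ is $C^1$, monotone, and equal to $A|t-t_1|^qu(t)$. Here $A$ and $t_1$ do not depend on $t$, the point $t_1$ is outside the interval, $u(t)\in[\frac12,\frac32]$, and $q$ belongs to a finite set independent of $a$. See Lion and Rolin (1997) and van den Dries and Speissegger (2002) for preparation, and van den Dries (1998) for monotonicity and uniform finiteness.

It follows that, uniformly in $a$ and for $\delta<1/2$,

$$
\operatorname{Leb}\{t\in[0,1]:|\psi|<\delta|\partial_t\psi|\}\le C\delta\ln(1/\delta). \tag{6}
$$

Indeed, intervals with $A=0$ contribute nothing. From every other interval remove the points within $\delta$ of $t_1$. On what remains, $\ln|\psi|$ is monotone with oscillation at most $C\ln(1/\delta)$. Markov's inequality applied to its derivative gives (6).

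**Lemma 1.** *Let $\phi=\psi(b,f,\tau)$, where $\psi$ is a fixed globally subanalytic map and the vector $\tau$ is determined by the sample, the seed, and the first $j$ answers. Compute $\dot\phi$ with $f$ and $\tau$ fixed. On the event that $\psi$ is differentiable in $b$,*

$$
\sup\{|\dot\phi|:\ h\in\mathcal H_j,\ |h|\le1,\ |g_h(\hat P)|\le\epsilon\}\preceq|\phi| .
$$

*Proof.* We may assume that $\phi$ is scalar. Let $\bar P$ be the site frequencies of chain 1. Choose measurably a basis of $\mathcal H_j$ that is orthonormal for

$$
\|h\|_*^2=|h|^2+|g_h(\bar P)|^2/\epsilon^2 .
$$

Since $|\bar P-\hat P|\preceq\epsilon$, every $h$ in the supremum has $\|h\|_*\preceq1$. By linearity it suffices to treat one basis vector $h$, which is determined by the sample, the seed, and the first $j$ answers.

Fix the sample and the seed. For each $t$, the map $b\mapsto b+th$ preserves those answers, and hence preserves $h$ and $\tau$. It also preserves Lebesgue measure. To see this, view the answers as finitely many adaptively chosen scalar affine measurements of $b$, and induct on their number. With no measurement, the map is a translation. Otherwise it preserves each level set of the first measurement and acts there as a map of the same kind with one measurement fewer. Fubini's theorem completes the induction.

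Fix $M$, and let $\mathcal E$ be the set of $b\in\mathcal C$ with $|f-\mathrm E_bf|\le M\epsilon$ and $|\phi|<\delta|\dot\phi|$. Let $\mathcal L(b)$ be the probability of the sample under $b$. Take $b\in\mathcal E$ and $0\le t\le c_0$. Then $|g_h(P^*(b))|\le C_M\epsilon$, so by (3) the shift to $b+th$ moves $P^*$ by at most $C_M\epsilon$. Since $|\nabla Q_N(P^*(b))|\le C_M\epsilon$ and the Hessian is bounded, $\mathcal L(b)\le C_M\mathcal L(b+th)$. Averaging over $t$ and changing variables,

$$
\int_{\mathcal E}\mathcal L(b)\,db
\le C_M\int_{2\mathcal C}\mathcal L(b')\int_0^{c_0}1\{b'-th\in\mathcal E\}\,dt\,db'
\le C_M\,\delta\ln(1/\delta)\int_{2\mathcal C}\mathcal L(b')\,db' .
$$

The last step is (6) with $a=(b',h,f,\tau)$. Summing over samples and integrating over the seed gives $\Pr(b\in\mathcal E)\le C_M\delta\ln(1/\delta)$. Let $\delta\to0$ and then $M\to\infty$. ∎

#### A.1.3 The first point

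Fix a chain, drop its superscript, and put $Z_0=\hat P-P_0$ and $e_0=|Z_0|$.

**Lemma 2.** *We have $\epsilon\preceq e_0$ and $\epsilon e_0\preceq|\lambda\cdot BZ_0|$. In particular, $\epsilon\preceq|\lambda|$ and $e_0\preceq|BZ_0|$.*

*Proof.* Put $Z^*=P^*-P_0$ and $B^*=\nabla F(P^*)$. Apply Lemma 1 with $j=0$ and the constant perturbation $g_h=\epsilon c$, $|c|=1$. Since $B\dot P=B^*\dot P^*=\epsilon c$, we obtain $\epsilon\preceq e_0$ and $\epsilon\preceq|Z^*|$. Hence also $e_0\preceq|Z^*|$.

Let $\sigma=\nabla Q_N(P^*)$, and let $\mathcal I$ be the information matrix for $P$ at $P^*$. The central limit theorem gives $\epsilon\preceq|\sigma|$. Expanding (4),

$$
\lambda=(B^*\mathcal I^{-1}B^{*\top})^{-1}B^*\mathcal I^{-1}\sigma+O_p(\epsilon^2),\qquad
BZ_0=B^*Z^*+O_p(\epsilon|Z^*|).
$$

Thus

$$
\lambda\cdot BZ_0=(\mathcal I^{-1/2}\sigma)^\top\,\Xi\,(\mathcal I^{1/2}Z^*)+O_p(\epsilon^2|Z^*|), \tag{7}
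$$

where $\Xi$ is the orthogonal projection onto the row space of $B^*\mathcal I^{-1/2}$.

Write $g_b=\alpha_0+\alpha_1P^1+\bar g$, where $\bar g$ contains the other monomials. Given $\bar g$, the coefficients $(\alpha_0,\alpha_1)$ are a Lipschitz function of $(y^*,B^*)$, where $y^*=y(P^*)$. So $(y^*,B^*)$ has a bounded density with bounded support. The law of the sample depends on $b$ only through $y^*$, and $P_0$ is a function of the sample and the seed. Up to a constant factor in probabilities, we may therefore treat $B^*$ as uniform on a bounded ball and independent of $(\sigma,Z^*,\mathcal I)$.

For unit vectors $z,z'$, the rational function $B^*\mapsto z^\top\Xi z'$ is not identically zero. If $z\cdot z'\ne0$, take a row space containing both vectors. Otherwise take the span of $z+z'$ and a vector orthogonal to both. Its zero set is therefore null. By compactness in $(z,z',\mathcal I)$, the measure of $\{|z^\top\Xi z'|\le\delta\}$ tends to zero uniformly as $\delta\to0$. The leading term of (7) is thus $\succeq\epsilon|Z^*|$ in absolute value, which proves the second bound. The last two follow because $|\lambda|\preceq\epsilon$ and $|BZ_0|\le Ce_0$. ∎

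Let $\nu=B^\top\mu_0$ be a unit vector with $\mu_0\perp BZ_0$, and let $c_\perp\in\mathbb R^2$ be a unit vector orthogonal to $\lambda$. Write $x(w)=|w\cdot Z_0|$. Then, for all $w$,

$$
\operatorname{dist}(w,\mathbb R\nu)\preceq\pi(w)+x(w)/\epsilon,\qquad\text{and}\qquad 1\preceq|\nu^\top Lc_\perp|. \tag{8}
$$

For the first bound, write $w=\Pi w+B^\top\mu$, observe that $|\mu\cdot BZ_0|\le x(w)+\pi(w)e_0$, and use Lemma 2. For the second, plane geometry gives

$$
|\nu^\top Lc_\perp|=|\mu_0\cdot c_\perp|=|\mu_0|\,\frac{|\lambda\cdot BZ_0|}{|\lambda|\,|BZ_0|}.
$$

#### A.1.4 Undetected perturbations

For each chain $i$ and each $j<k\le p+2$, choose nested affine subspaces $\mathcal A_j^i$ of dimension exactly $j$ that contain $P_0^i,\dots,P_j^i$. If a new point adds no dimension, add a direction by a fixed rule. Then $\mathcal A^i_j$ is determined by the sample, the seed, and the first $j$ answers. Let $e_j^i=\operatorname{dist}(\hat P,\mathcal A_j^i)$.

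Call chain $i$ *interior* if, for each $j<k$, two other chains $l,l'$ have $e_j^l,e_j^{l'}\ge e_j^i$. Each $j$ disqualifies at most two chains, and $m>2k$, so some chain is interior. It suffices to prove our bounds on the event that a given chain $i$ is interior. We work on this event and drop the superscript $i$.

Let $W_j$ be the orthogonal complement of the direction space of $\mathcal A_j$, and let $R_j$ be the projection onto $W_j$. Set

$$
Z_j=R_jZ_0,\qquad e_j=|Z_j|,\qquad s_j=\min(e_j,\epsilon).
$$

Note that $\dim W_j=p+2-j$, and that $w\cdot Z_0=w\cdot Z_j$ for $w\in W_j$.

Suppose $e_j>0$; otherwise the perturbations below are taken to be zero. Because $i$ is interior, there are affine functions $\ell,\ell'$ that vanish on $\mathcal A_j^l,\mathcal A_j^{l'}$ respectively, equal $e_j$ at $\hat P$, and have gradients of norm at most one. For $w\in W_j$ and $c\in\mathbb R^2$ with $|w|,|c|\le1$, define

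$$
g_h=\frac{s_j\,c}{2e_j}\Big\{\big(w\cdot(P^i-P_0^i)\big)\big(\ell(P^l)+\ell'(P^{l'})\big)-\frac{w\cdot Z_j}{e_j}\,\ell(P^l)\ell'(P^{l'})\Big\}.
$$

Each product has two factors, belonging to different chains, that vanish at points $0,\dots,j$. Hence $h\in\mathcal H_{j+1}$, and $|h|\le C$. At $\hat P$, the diagonal restriction of $g_h$ has value $\frac12s_j(w\cdot Z_j)c$, whose norm is at most $C\epsilon$, and gradient $s_jcw^\top$. By (5),

$$
\dot P=s_j\big\{(c\cdot\lambda)Kw+\tfrac12(w\cdot Z_j)Lc\big\},\qquad \dot B=-s_jcw^\top+O(|\dot P|). \tag{9}
$$

We call these perturbations *$j$-moves*, with *direction* $w$. Lemma 1 applies to them whenever $\tau$ is determined by the first $j+1$ answers.

For unit $w\in W_j$, define

$$
U_j(w)=x(w)+\sup_{j\text{-moves}}|w\cdot\dot P|,\qquad u_j=\min_{w\in W_j,\ |w|=1}U_j(w).
$$

Lemma 1 with $\phi=Z_{j+1}$ gives, for $j+1<k$,

$$
u_j\le U_j(w)\preceq e_{j+1}\qquad\text{for all unit }w\in W_{j+1}. \tag{10}
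$$

**Lemma 3.** *For all unit $w\in W_j$,*

$$
\epsilon s_j\pi(w)^2+s_j^2+\epsilon s_j|R_jKw|\preceq U_j(w).
$$

*Proof.* The move with direction $w$ and $c=\lambda/|\lambda|$ gives $\epsilon s_j\pi(w)^2\preceq U_j(w)+s_jx(w)\preceq U_j(w)$.

The move with direction $Z_j/e_j$ and $c=c_\perp$ gives $s_je_j|w^\top Lc_\perp|\le2U_j(w)$. By (8),

$$
1\preceq|w^\top Lc_\perp|+\pi(w)+x(w)/\epsilon .
$$

In a bound of this form we may replace $\pi(w)$ by $\pi(w)^2$, since $C_N\pi\le\frac12+\frac12C_N^2\pi^2$. Multiplying by $s_j^2$ yields $s_j^2\preceq U_j(w)$.

The move with direction parallel to $R_jKw$ and $c=\lambda/|\lambda|$ gives $\epsilon s_j|R_jKw|\preceq U_j(w)+s_je_j$. If $e_j\le\epsilon$, the last term is $s_j^2$. If $e_j>\epsilon$, then $\epsilon s_j|R_jKw|\le Cs_j^2$ directly. ∎

We next relate these quantities to the final error. Take $j=k-1$, and apply Lemma 1 to $\phi=\theta(\hat P)-\tilde\theta$. The $j$-moves with $c=\lambda/|\lambda|$ give

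$$
\epsilon s_j\pi(w)\preceq\Delta+s_jx(w)\qquad\text{for all unit }w\in W_j. \tag{11}
$$

We may also use $g_h=c\,\ell(P^l)\ell'(P^{l'})\,w\cdot(P^i-\hat P)$, with the same $c$ and a unit vector $w\in\ker B$. It lies in $\mathcal H_k$, and at $\hat P$ it has value zero and gradient $e_j^2cw^\top$. Hence

$$
\epsilon e_j^2\preceq\Delta . \tag{12}
$$

#### A.1.5 Result 1

Let $1\le j\le\min(p,k-1)$. Since $\dim W_j\ge2$, there is a unit $w\in W_j$ orthogonal to $\nu$. By (8),

$$
1\preceq\pi(w)^2+e_j/\epsilon . \tag{13}
$$

Multiply by $\epsilon s_{j-1}$, and use Lemma 3 and (10). This gives $\epsilon s_{j-1}\preceq e_j$. Since $\epsilon\preceq s_0$, we conclude that

$$
\epsilon s_{j-1}\preceq s_j,\qquad \epsilon^{j+1}\preceq s_j . \tag{14}
$$

If $k=1$, choose a unit $w\in\ker B$ orthogonal to $Z_0$, which exists because $p\ge2$. Then (11) gives $\epsilon^2\preceq\Delta$.

If $2\le k\le p+1$, take $j=k-1$. Combining (11), (12), and (13),

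$$
\epsilon s_j\preceq\Delta+s_je_j\preceq\Delta+s_j\sqrt{\Delta/\epsilon}.
$$

According to which term on the right is larger, this implies $\min(\epsilon s_j,\epsilon^3)\preceq\Delta$. By (14), $\epsilon^{k+1}\preceq\Delta$. ∎

#### A.1.6 Results 2 and 3

Now let $k=p+2$. The next lemma limits how nearly tangent a hyperplane through the first two points can be.

**Lemma 4.** *For all unit $w\in W_1$, we have $\epsilon^2\preceq s_1\pi(w)+x(w)$.*

*Proof.* Let $d$ be a unit direction of the line $\mathcal A_1$. We apply Lemma 1 to

$$
\phi=\det(BZ_0,Bd)=\det(BZ_1,Bd)
$$

with two different $0$-moves.

First take a unit direction $z\perp Z_0$ with $|z\cdot d|=e_1/e_0$, and a unit $c\perp BZ_0$. By (9), $\dot P=O_p(\epsilon s_0)$ and $B\dot P=0$. The first expression for $\phi$ gives

$$
|\dot\phi|=s_0|BZ_0|\,e_1/e_0+O_p(\epsilon s_0e_0).
$$

Hence $s_0e_1\preceq|\phi|+\epsilon s_0e_0$.

Next take the direction $Z_0/e_0$ and a unit $c\perp Bd$. Now $\dot B=O_p(s_0)$, $B\dot P=\frac12s_0e_0c$, and $\dot Z_1-\dot P$ is parallel to $d$. The second expression for $\phi$ gives

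$$
|\dot\phi|=\tfrac12s_0e_0|Bd|+O_p(s_0e_1).
$$

Since $|BZ_0|\le e_0|Bd|+Ce_1$, we get $s_0e_0\preceq|\phi|+s_0e_1$. The two bounds together imply $\epsilon e_0\preceq|\phi|$.

On the other hand, $|\phi|\le C\{e_1\pi(w)+x(w)\}$. This is immediate if $\pi(w)>1/2$. Otherwise write $w=\Pi w+B^\top\mu$, where $|\mu|\ge1/C$. Then $|\mu\cdot Bd|\le\pi(w)$ and $|\mu\cdot BZ_1|\le x(w)+e_1\pi(w)$. The bound follows by computing the determinant in an orthonormal basis containing $\mu/|\mu|$.

Thus $\epsilon e_0\preceq e_1\pi(w)+x(w)$. If $e_1\le\epsilon$, use $\epsilon\preceq e_0$. If $e_1>\epsilon$, multiply by $\epsilon/e_1$ and use $e_1\le e_0$. ∎

The last lemma shows that an early loss of accuracy persists through the later steps.

**Lemma 5.** *For $1\le j\le p$, we have $\epsilon\min(u_{j-1},\epsilon^2)\preceq u_j$.*

*Proof.* If $e_j>\epsilon^{3/2}$, Lemma 3 gives $\epsilon^3\le s_j^2\preceq u_j$. So assume $e_j=s_j\le\epsilon^{3/2}$.

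Define $K_0$ as $K$, but with $-\nabla^2Q_N(\hat P)$ in place of $H$. Then $|(K-K_0)w|\preceq\epsilon\pi(w)$. Moreover $K_0$ is a smooth function of $(\hat P,B,f)$, so by (9), $|\dot K_0|\preceq s_{j-1}$ under all $(j-1)$-moves.

Let $\kappa_1\le\kappa_2$ be the two smallest eigenvalues of $R_jK_0R_j$ on $W_j$. The bound (13) holds for all unit $w\in W_j\cap\nu^\perp$, and $e_j/\epsilon\le\epsilon^{1/2}$. The Courant–Fischer theorem therefore gives $1\preceq\kappa_2$.

Suppose $\kappa_1\ge\kappa_2/2$. Then $1\preceq\pi(w)$ for all unit $w\in W_j$. By (10) and Lemma 3, $\epsilon u_{j-1}\preceq\epsilon s_j\preceq u_j$.

Suppose instead that $\kappa_1<\kappa_2/2$. Let $\bar w$ be a unit eigenvector for $\kappa_1$, and put $\phi=\bar w\bar w^\top Z_j$. Extended by zero where $\kappa_1$ is not simple, this is a globally subanalytic function of $(b,f,P_0,R_j)$. The eigenvalue gap is $\succeq1$, so under $(j-1)$-moves,

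$$
\dot\phi=\bar w(\bar w\cdot\dot P)+O_p(s_{j-1}s_j).
$$

Since $|\phi|=x(\bar w)$, Lemma 1 gives

$$
u_{j-1}\le U_{j-1}(\bar w)\preceq x(\bar w)+s_{j-1}s_j .
$$

Every unit $w\in W_j$ lies within $\sqrt2\,|R_jK_0w|/\kappa_2$ of $\bar w$ or of $-\bar w$. Hence

$$
x(\bar w)\preceq x(w)+s_j\big\{|R_jKw|+\epsilon\pi(w)\big\}.
$$

It follows that

$$
\epsilon u_{j-1}\preceq x(w)+\epsilon s_j|R_jKw|+\epsilon^2s_j\pi(w)+\epsilon s_{j-1}s_j .
$$

By Lemma 4 and $s_1\le\epsilon$, the third term is $\preceq\epsilon s_j\pi(w)^2+x(w)$. By (14), the fourth is $\preceq s_j^2$. Lemma 3 now shows that the right side is $\preceq U_j(w)$. Minimizing over $w$ completes the proof. ∎

Lemma 3 gives $\epsilon^2\preceq u_0$ and $s_1^2\preceq u_1$. Lemma 5 then gives $\epsilon^3+s_1^2\preceq u_1$, and the left side is at most $2\epsilon^2$. Iterating Lemma 5 and using (10),

$$
\epsilon^{p-1}(\epsilon^3+s_1^2)\preceq s_{p+1}. \tag{15}
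$$

Let $w$ be a unit vector spanning $W_{p+1}$, so that $x(w)=e_{p+1}$. Multiply the bound of Lemma 4 by $\epsilon s_{p+1}/s_1$. Using (11) and $s_1\le\epsilon$,

$$
\frac{\epsilon^3s_{p+1}}{s_1}\preceq\Delta+\frac{\epsilon s_{p+1}}{s_1}\,e_{p+1}.
$$

On the event that the first term on the right is the larger, (15) gives

$$
\epsilon^{p+2}\big(\epsilon^3/s_1+s_1\big)\preceq\Delta. \tag{16}
$$

On the complementary event, $\epsilon^2\preceq e_{p+1}$, so (12) gives $\epsilon^5\preceq\Delta$. This also implies (16): since $\epsilon^2\preceq s_1\le\epsilon$, the left side of (16) is $\preceq\epsilon^{p+3}\le\epsilon^5$.

Because $\epsilon^3/s_1+s_1\ge2\epsilon^{3/2}$, we obtain $\epsilon^{p+7/2}\preceq\Delta$, which is Result 2. Under the hypothesis of Result 3, $s_1\le|P_1-\hat P|\preceq\epsilon^2$, and (16) gives $\epsilon^{p+3}\preceq\Delta$. ∎

### A.2 Proof of Theorem 2

Let $Y(\theta)$ be the local solution of the constraint, and put $\Gamma(\theta)=(\theta,Y(\theta))$. Let $\mathcal T$ be the range of $\Gamma'(\hat\theta)$, and let $\xi_j=\gamma_j-\hat\gamma$. Set $r_0=1$ and $\iota_j=1\{j\ge p+1\}$. Then $r_{j+1}\le r_j+1+\iota_j$, with equality for $j\ge1$. We have $\xi_0=O_p(\epsilon)$, and we prove by induction that

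$$
\xi_j=O_p(\epsilon^{r_j}),\qquad\operatorname{dist}(\xi_j,\mathcal T)=O_p(\epsilon^{r_j+1/2})\qquad(j\ge1). \tag{17}
$$

Fix $j\ge0$, and assume (17) for the indices $1,\dots,j$.

#### A.2.1 Curvature

Put $E=T_j-\nabla^2G(\gamma_j)$. If $j\le p$, then $E=O_p(1)$. If $j\ge p+1$, Taylor's theorem shows that the criterion in Step 1 is $O_p(1)$ at $T=\nabla^2G(\gamma_j)$, and hence also at $T_j$. So again $E=O_p(1)$. In addition, for $j-p\le i<j$,

$$
E[z_i,\cdot]=O_p(\epsilon^{r_i})=O_p(\epsilon^{3/2}),\qquad
z_i:=\epsilon^{-r_i}(\gamma_i-\gamma_j)=\epsilon^{-r_i}\xi_i+O_p(\epsilon).
$$

The $\theta$-component of $\epsilon^{-r_i}\xi_i$ is $\zeta_i$ plus a vector determined before $\zeta_i$ is drawn. Its distance to the span of the preceding such components in the window is therefore below $\delta$ with probability at most $\delta$. The determinant of these $p$ components is thus bounded away from zero in probability, and they are $O_p(1)$. Consequently the $\theta$-components of the $z_i$ form a matrix with $O_p(1)$ inverse.

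Let $z=O_p(1)$ satisfy $\operatorname{dist}(z,\mathcal T)=O_p(\epsilon^{1/2})$. Write $z=\sigma+n$, where $\sigma$ is the combination of the $z_i$ with the same $\theta$-component as $z$. Its coefficients are $O_p(1)$. The remainder $n$ has zero $\theta$-component and is within $O_p(\epsilon^{1/2})$ of $\mathcal T$. Since $\mathcal T$ is a graph over $\theta$ with bounded slope, $n=O_p(\epsilon^{1/2})$. For two such vectors, symmetry of $E$ gives

$$
E[z,z']=E[\sigma,z']+E[\sigma',n]+E[n,n']=O_p(\epsilon).
$$

Thus, in both cases,

$$
E[\xi_j,\xi_j]=O_p(\epsilon^{2r_j+\iota_j}),\qquad E[\xi_j,\Gamma'(\hat\theta)]=O_p(\epsilon^{r_j+\iota_j}). \tag{18}
$$

#### A.2.2 The corrected map

Put $J=\nabla_YG(\gamma_j)$ and $\rho(\gamma)=G(\gamma)-G(\gamma_j)-\nabla G(\gamma_j)(\gamma-\gamma_j)$. Since $G$ is affine in $\theta$, we have $G(\gamma_j)+\nabla G(\gamma_j)D_j(\theta)=0$. Subtracting this from $G(\Gamma(\theta))=0$ gives

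$$
Y(\theta)=\Upsilon(\theta,\gamma_j)-J^{-1}\rho(\Gamma(\theta)).
$$

In particular $D_j(\hat\theta)=-\xi_j+O_p(|\xi_j|^2)$ and $D_j'=\Gamma'(\hat\theta)+O_p(|\xi_j|)$. Also,

$$
\Upsilon_j(\theta)-Y(\theta)=J^{-1}\big\{\rho(\Gamma(\theta))-\tfrac12T_j[D_j(\theta),D_j(\theta)]\big\}.
$$

Expanding $\rho$ and $\nabla\rho$ around $\gamma_j$, and using (18) and $r_j\ge1$,

$$
\begin{aligned}
\Upsilon_j(\hat\theta)-\hat Y&=-\tfrac12J^{-1}E[\xi_j,\xi_j]+O_p(|\xi_j|^3)=O_p(\epsilon^{2r_j+\iota_j}),\\
\Upsilon_j'(\hat\theta)-Y'(\hat\theta)&=J^{-1}E[\xi_j,\Gamma'(\hat\theta)]+O_p(|\xi_j|^2)=O_p(\epsilon^{r_j+\iota_j}).
\end{aligned} \tag{19}
$$

#### A.2.3 The update

The map $\Upsilon_j$ is quadratic with $O_p(1)$ coefficients. On the ball $|\theta-\hat\theta_0|\le N^{-1/4}$, the gradient $\nabla Q_N(\theta,\Upsilon_j(\theta))$ is uniformly $o_p(1)$. By (19) and Assumption 1(b), the Hessian of $\theta\mapsto Q_N(\theta,\Upsilon_j(\theta))$ therefore converges uniformly on this ball to a negative definite matrix.

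The gradient of $Q_N(\Gamma(\theta))$ vanishes at $\hat\theta$, and $\nabla_YQ_N(\hat\gamma)=O_p(\epsilon)$. By (19), the gradient of $Q_N(\theta,\Upsilon_j(\theta))$ at $\hat\theta$ is thus $O_p(\epsilon^{2r_j+\iota_j}+\epsilon^{1+r_j+\iota_j})$. Strong concavity and (19) give

$$
\tilde\gamma_{j+1}-\hat\gamma=O_p(\epsilon^{r_j+1+\iota_j}). \tag{20}
$$

After the displacement in Step 3, $\xi_{j+1}=O_p(\epsilon^{r_{j+1}})$. Moreover,

$$
Y_{j+1}-\hat Y-Y'(\hat\theta)(\theta_{j+1}-\hat\theta)=O_p\big(\epsilon^{2r_j+\iota_j}+\epsilon^{r_j+r_{j+1}}\big).
$$

Both exponents are at least $r_{j+1}+\frac12$. For $j=0$ this holds because $r_1=\frac32$, and for $j\ge1$ because $r_j\ge\frac32$. This proves (17) at $j+1$.

For $k\ge p+2$, equation (20) with $j=k-1$ gives $\tilde\gamma_k-\hat\gamma=O_p(\epsilon^{r_k})=O_p(N^{-k+p/2+1/4})$. ∎

The same computation, with $T_j=0$ and no displacement, proves (1) under Assumption 1.

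### A.3 Proof of Proposition 1

Consider a one-state logit entry game with $p+1$ firms. Entry pays $\theta_i$ to firm $i\le p$. It pays firm $p+1$ one if firm 1 enters and zero otherwise. Let $\theta_1^*=1$, and let $\Lambda$ now be the logistic function. Assumption 1 holds as in A.1.1.

Continuation values cancel from value differences, and firms $2,\dots,p$ separate from the others. Let $x_j$ be firm 1's value difference at iteration $j$, which equals the estimate of $\theta_1$. Let $\hat x$ be its MLE, and let $f_1,f_2$ be the entry frequencies of firms $1$ and $p+1$. Then $\Lambda(x_0)=f_1$, and the EPL first-order condition is

$$
f_1-\Lambda(x_{j+1})+\Lambda'(x_j)\Big\{f_2-\Lambda\big(\Lambda(x_j)+\Lambda'(x_j)(x_{j+1}-x_j)\big)\Big\}=0 .
$$

With $\lambda=f_2-\Lambda(\Lambda(\hat x))$, the MLE satisfies $f_1-\Lambda(\hat x)=-\Lambda'(\hat x)\lambda$. Put $q_1=\Lambda'(1)$ and $q_2=\Lambda'(\Lambda(1))$. Expansion gives

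$$
\lambda=\frac{(f_2-\mathrm Ef_2)-q_2(f_1-\mathrm Ef_1)}{1+q_1q_2}+o_p(\epsilon),
$$

so $\sqrt N\lambda$ has a nondegenerate normal limit.

Let $\eta_j=x_j-\hat x$. Then $\eta_0=-(1+o_p(1))\lambda$. Subtracting the two first-order conditions gives

$$
\big(q_1+q_1^2q_2+o_p(1)\big)\eta_{j+1}=\Lambda''(1)\Big\{(1+o_p(1))\lambda\eta_j+\big(\tfrac12q_1q_2+o_p(1)\big)\eta_j^2\Big\}.
$$

Since $\Lambda''(1)\ne0$ and $q_1q_2<2$, the ratio $\eta_1/\lambda^2$ converges in probability to a nonzero constant. For $j\ge1$ the quadratic term is negligible. By induction, $\eta_k/\lambda^{k+1}$ converges in probability to a nonzero constant for every $k\ge1$. ∎
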